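\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{Lateral Mixing in One-Block Sprecher Networks: \\ Sharp Dimension Thresholds at Fixed Spline Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A block of a \emph{Sprecher Network} shares two splines and one weight vector among all its channels. Optional \emph{lateral mixing} lets each channel use the pre-activations of a few others. We determine when a single block is a universal approximator on $[0,1]^n$ if its width may grow but its number of freely placed spline knots may not. When each channel mixes with at most $k\ge1$ freely chosen channels, the block is universal exactly for $n\le 2k+1$. With cyclic mixing it is universal exactly for $n\le2$. With bidirectional mixing the condition is $n\le2$ for piecewise-linear splines and $n\le3$ for splines of higher degree.

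Above these thresholds, growing the width does not even yield convergence to $\exp\bigl(\frac1n\sum_i\sin^2(\pi x_i/2)\bigr)$. For $k$ neighbors and $n\ge2k+2$, the worst-case error on the unit ball of $C^r$ with $G$ knots is at least $cG^{-C}$, regardless of the width. The thresholds are specific to one block: two blocks without mixing are universal in every dimension with $4n+4$ knots per spline.
\end{abstract}

\section{Introduction and historical background}
Kolmogorov \cite{kolmogorov} proved that continuous functions on $[0,1]^n$ are superpositions of continuous univariate functions and addition. Lorentz \cite{lorentz} and Sprecher \cite{sprecher} showed that the univariate functions can be shared between the terms. These theorems fix the number of terms and allow the univariate functions to be arbitrarily complicated. The universal approximation theorem for perceptrons \cite{pinkus} makes the opposite choice, fixing the univariate function and letting the width grow.

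\vspace{1mm}
\textbf{Sprecher Networks.} H\"agg, Kohn, Marchetti and Shapiro \cite{hagg} turned Sprecher's formula into a trainable block with two splines of $G$ knots each. Their guarantees are of the first kind. One block is universal when its univariate functions are unrestricted, and a network with $C^2$ constituents is approximated at rate $O(G^{-2})$ \cite[Theorem 1 and Corollary 1]{hagg}. The practical appeal of the block, however, is that width is cheap, and they recommend very wide, shallow models. They also introduce lateral mixing, and ask for its theoretical justification, for guarantees on specific mixing patterns, and about learning the pattern.

This raises the question studied here: can width replace spline resolution in the one-block universality theorem? The answer depends on the mixing pattern and on the dimension, and we determine it exactly.

\vspace{1mm}
\textbf{Modern context.} The closest positive result that we know is due to Ismailov \cite{ismailov}: Kolmogorov--Arnold Networks (KANs) \cite{liu} are universal in every dimension even if the spline degree and the knots are fixed in advance. Networks with Toeplitz and related weight matrices, which have linearly many parameters per layer, are also universal in every dimension \cite{zhao,lim}. Neither result applies to a Sprecher block, whose channels all use the same splines and input weights.

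Classical negative results concern ridge functions with restricted directions \cite{linpinkus} and linear superpositions with fixed smooth inner functions \cite{vitushkin}. In our setting the inner functions are nonsmooth, are adapted to the target, and are unbounded in number. The use of differential equations to obstruct superpositions goes back to Hilbert and Ostrowski \cite{ostrowski}. We obtain such equations from Bernstein's method of complex powers \cite{bernstein} and the elimination argument of Lipshitz \cite{lipshitz} and Zeilberger \cite{zeilberger}. Our contribution is to apply these tools to Sprecher blocks and to determine the exact thresholds, with matching constructions.

\subsection{Threshold comparison between mixing patterns}
Table~\ref{tab:main} summarizes the results. The number $2k+1$ counts the parameters of one channel: its own index, and an index and a weight for each of its $k$ neighbors. We show that the dimension cannot exceed this count, and that with freely chosen neighbors the count is attained.

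\begin{table}[ht]
\centering
\caption{Dimensions $n$ in which unbounded width gives universality with a bounded number of free knots.}
\label{tab:main}
\begin{tabular}{llcc}
\toprule
Blocks & Lateral mixing & Piecewise-linear splines & Splines of degree $\ge2$\\
\midrule
1 & cyclic & $n\le2$ & $n\le2$\\
1 & bidirectional & $n\le2$ & $n\le3$\\
1 & $k\ge1$ freely chosen neighbors & $n\le2k+1$ & $n\le2k+1$\\
2 & none & all $n$ & all $n$\\
\bottomrule
\end{tabular}
\end{table}

A single target witnesses every negative case:
\begin{equation}\label{eq:target}
f_*(\x)=\exp\Bigl(\frac1n\sum_{i=1}^n\sin^2\frac{\pi x_i}{2}\Bigr).
\end{equation}
It is a block of width one with analytic univariate functions, so refining the splines approximates it at rate $O(G^{-2})$. For $n=64$ it is the target on which \cite{hagg} tests the capacity of a very wide network with several blocks. A single block of fixed resolution can approximate that target arbitrarily well if its channels have $32$ neighbors, but not if they have $31$.

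\section{Architecture and main results}
A \emph{spline of degree $\nu$ with $G$ knots} is a function on $\R$ that is a polynomial of degree at most $\nu$ on each open interval cut out by at most $G$ points. The knots are free unless stated otherwise, and $G,\nu\ge1$. The outer spline $\Phi$ is continuous. The inner spline $\phi$ is non-decreasing and may jump at its knots. This covers the piecewise-linear, PCHIP and PReLU functions of \cite{hagg}, with their extension rules. We write $u_+=\max(u,0)$.

A block of width $d$ computes, for $q=0,\dots,d-1$,
\begin{equation}\label{eq:block}
\sigma(\x,t)=\sum_{i=1}^n\lambda_i\,\phi(x_i+t),\qquad
s_q=\sigma(\x,\eta q)+\alpha q,\qquad
h_q=\Phi\Bigl(s_q+\sum_{j\in\mathcal N(q)}\omega_{qj}s_j\Bigr).
\end{equation}
The mixing scale $\tau$ of \cite{hagg} has been absorbed into $\omega$. We consider three patterns:
\begin{itemize}
\item \textbf{Cyclic:} $\mathcal N(q)=\{q+1\}$, modulo $d$.
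\item \textbf{Bidirectional:} $\mathcal N(q)=\{q-1,q+1\}$, modulo $d$.
\item \textbf{$k$-sparse:} arbitrary sets with $|\mathcal N(q)|\le k$, chosen together with the weights.
\end{itemize}

\begin{definition}[One-block networks]
A \emph{one-block network} is a function $\hat f=\sum_qc_qh_q+\ell$, where $c_q\in\R$ and $\ell$ is affine. This includes the summation head, residual connections, and normalization after the block with frozen statistics. The network is \emph{plain} if $\alpha=1$, $\ell=0$, all $c_q$ are equal, and $\phi$ is continuous, equal to $0$ left of its knots and to $1$ right of them.

A mixing pattern is \emph{universal at fixed resolution}, for given $n$ and $\nu$, if there is a $G$ such that every $f\in C([0,1]^n)$ is a uniform limit of one-block networks with that pattern and with $G$-knot splines of degree $\nu$. Widths, parameters and splines may vary along the sequence.
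\end{definition}

\begin{theorem}[Sparse mixing]\label{thm:sparse}
Let $k\ge1$ and $\nu\ge1$. Then $k$-sparse mixing is universal at fixed resolution if and only if $n\le2k+1$. More precisely:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\le2k+1$, plain $k$-sparse networks with piecewise-linear splines of $6n+2$ free knots are dense in $C([0,1]^n)$.
\item Let $n\ge2k+2$, where now $k=0$ is allowed, and let $\mathcal F_G$ be the set of $k$-sparse one-block networks of all widths with $G$-knot splines of degree $\nu$. For every $G$, the function $f_*$ has positive distance from $\mathcal F_G$ in $L^1([0,1]^n)$. For every integer $r\ge1$ there are $c,C>0$, depending only on $n,k,\nu,r$, such that
\[
\sup_{\|f\|_{C^r}\le1}\ \inf_{\hat f\in\mathcal F_G}\|f-\hat f\|_{L^2([0,1]^n)}\ \ge\ c\,G^{-C}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Cyclic and bidirectional mixing]\label{thm:ring}
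For every $\nu\ge1$, cyclic mixing is universal at fixed resolution if and only if $n\le2$. For bidirectional mixing the condition is $n\le2$ when $\nu=1$, and $n\le3$ when $\nu\ge2$.

For $n\le2$, plain networks with piecewise-linear splines on at most six equally spaced knots suffice. For $n=3$, plain bidirectional networks with quadratic splines of $26$ free knots suffice. In each negative case and for each $G$, the function $f_*$ has positive $L^1$ distance from the networks with $G$ knots.
\end{theorem}

\section{Lower bounds from differential equations}\label{sec:lower}
Let $\mathcal A_D$ be the real span of the operators $\x^a\partial^b$ with $a,b\in\{0,\dots,D\}^n$. Its dimension is $(D+1)^{2n}$. Equations $LF=0$ are meant in the sense of distributions, and $L^*$ is the formal adjoint of $L$. We show that above the thresholds every network solves such an equation, with $D$ independent of its width and parameters.

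\subsection{Eliminating the parameters of a channel}
The following lemma is an explicit form of the method of \cite{bernstein,lipshitz,zeilberger}. We include the proof because the uniformity of $D$ is essential.

\begin{lemma}[Elimination]\label{lem:elim}
Let $p<n$, and let $P,g_1,\dots,g_M$ be real polynomials of degree at most $e$ in $(\x,\theta)\in\R^n\times\R^p$, where $M,e\ge1$. Put $D=M(2ne)^{2n-1}$. There is a nonzero $L\in\mathcal A_D$ with the following property. If $P(\cdot,\theta)\not\equiv0$, and $F$ agrees with one of the $g_j(\cdot,\theta)$ on each connected component of $\{\x:P(\x,\theta)\ne0\}$, then $LF=0$ on $\R^n$.
\end{lemma}

\begin{proof}
Where $P\neq0$, repeated differentiation gives
\[
\x^a\partial^b\bigl(g_j|P|^\zeta\bigr)=|P|^\zeta P^{-nD}\,R_{abj}(\x,\theta,\zeta).
\]
Here $R_{abj}$ is a polynomial whose degree in $(\x,\theta)$ is at most $e+nDe+nD<2ne(D+1)$. Consider the identities $\sum_{a,b}c_{ab}(\zeta)R_{abj}=0$ for $j=1,\dots,M$. Since $n+p\le2n-1$, they amount to at most
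\[
M\bigl(2ne(D+1)\bigr)^{2n-1}<(D+1)^{2n}
\]
homogeneous linear equations over the field $\R(\zeta)$. Hence they have a nonzero solution. After clearing denominators and dividing by a power of $\zeta$, we obtain an operator $L(\zeta)=\sum c_{ab}(\zeta)\x^a\partial^b$ that is polynomial in $\zeta$ and has $L(0)\ne0$.

Fix $\theta$ and $F$ as in the statement, and let $\zeta>nD+1$. Off the zero set of $P$, the derivatives of $F|P|^\zeta$ of order at most $nD$ are locally $O(|P|^{\zeta-nD})$. Thus $F|P|^\zeta\in C^{nD}(\R^n)$, and $L(\zeta)$ annihilates it. For every test function $\chi$,
\[
\int F\,|P|^\zeta\,L(\zeta)^*\chi\,d\x=0 .
\]
The integral is holomorphic for $\operatorname{Re}\zeta>0$, so it vanishes on that half-plane. The zero set of $P(\cdot,\theta)$ has measure zero. Letting $\zeta\downarrow0$ therefore gives $L(0)F=0$ by dominated convergence.
\end{proof}

\begin{prop}[A global equation]\label{prop:global}
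Suppose that the mixing is $k$-sparse and $n>2k+1$, or cyclic and $n>2$, or bidirectional and $n>3$. There is a $D\le CG^C$, with $C$ depending only on $n$ and $\nu$, such that each one-block network with $G$ knots is annihilated on $\R^n$ by some nonzero $L\in\mathcal A_D$.
\end{prop}

\begin{proof}
Fix the network, and define $s_q$ by \eqref{eq:block} for all real $q$. In the sparse case every channel belongs to the family
\[
F_\theta=\Phi\Bigl(s_{q_0}+\sum_{a=1}^k\omega_as_{q_a}\Bigr),\qquad
\theta=(q_0,\dots,q_k,\omega_1,\dots,\omega_k)\in\R^{2k+1}.
\]
Choosing a polynomial piece for each of the $n(k+1)$ occurrences of $\phi$ turns the argument of $\Phi$ into a polynomial $U(\x,\theta)$ of degree at most $\nu+1$. There are at most $(G+1)^{n(k+1)}$ such polynomials. Let the $g_j$ be their compositions with the pieces of $\Phi$, together with $1,x_1,\dots,x_n$. Let $P$ be the product of the nonzero polynomials among
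\[
x_i+\eta q_a-\xi\quad(\xi\text{ a knot of }\phi),\qquad U-\xi'\quad(\xi'\text{ a knot of }\Phi).
\]
On a component of $\{P(\cdot,\theta)\ne0\}$, the argument of $\Phi$ is a single $U$. This $U$ either avoids all knots of $\Phi$ there or is identically equal to one of them. As $\Phi$ is continuous, in both cases $F_\theta$ agrees with a single $g_j$.

Lemma~\ref{lem:elim} gives an $L$ that annihilates all affine functions, and also $F_\theta$ for the dense set of $\theta$ with $P(\cdot,\theta)\not\equiv0$. The map $\theta\mapsto F_\theta$ is continuous into $L^1_{\mathrm{loc}}$ by dominated convergence. Hence $LF_\theta=0$ for every $\theta$, and $L\hat f=0$. Both $M$ and $e$ are bounded by polynomials in $G$.

For cyclic mixing, the channels with $0<q<d-1$ lie in the family with parameters $(q,\omega)$, so $p=2$. For bidirectional mixing they lie in the family with parameters $(q,\omega,\omega')$, so $p=3$. The channels $q=0$ and $q=d-1$ are two fixed piecewise polynomials in $\x$. We add their pieces to the $g_j$ and their boundary polynomials to $P$, and argue as before.
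\end{proof}

For piecewise-linear splines, the third parameter of bidirectional mixing gives no additional dimension.

\begin{prop}[A local equation]\label{prop:local}
Let $n\ge3$ and $\nu=1$. There are a number $D$ and a finite family of open subcubes of $[0,1]^n$, depending only on $n$ and $G$, such that each bidirectional one-block network with $G$ knots is annihilated on one of these cubes by a nonzero $L\in\mathcal A_D$.
\end{prop}

\begin{proof}
Divide $[0,1]^n$ into cubes of side $1/N$, where $N=5n^2G^2$. Choose one of them, $Q=\prod_iI_i$, such that the intervals $\xi-I_i$ and $\xi'-I_{i'}$ are more than $1/N$ apart for all $i\ne i'$ and all knots $\xi,\xi'$ of $\phi$. This is possible because there are fewer than $n^2G^2$ conditions, and each excludes at most $5N^{n-1}$ cubes.

Let $T_q=[\eta q-|\eta|,\eta q+|\eta|]$. Call a channel $0<q<d-1$ \emph{regular} if $T_q$ meets intervals $\xi-I_i$ for at most one index $i$. If $2|\eta|\le1/N$, all these channels are regular. Otherwise each $\xi-I_i$ meets at most five of the $T_q$. Thus all but at most $5nG+2$ channels are regular.

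For a regular channel there is an $i$ such that $\phi$ is affine on $I_{i'}+T_q$ for every $i'\ne i$, say with slope $\gamma_{i'}$. On $Q$, the functions $s_{q-1},s_q,s_{q+1}$ then depend only on $x_i$ and $\sum_{i'\ne i}\lambda_{i'}\gamma_{i'}x_{i'}$. Since $n\ge3$, the channel $h_q$ is constant along some direction $v\ne0$ that depends only on $i$ and the slopes. At most $n(G+1)^{n-1}$ directions are needed.

Each remaining channel is locally affine outside a number of hyperplanes bounded in terms of $n$ and $G$. If $Q$ is divided into $N_1^n$ equal cubes, a hyperplane meets $O_n(N_1^{n-1})$ of them. For a suitable $N_1=N_1(n,G)$, some cube therefore misses all these hyperplanes. In its interior, $\partial_1^2\prod_v\partial_v$ annihilates the network.
\end{proof}

\subsection{From equations to error bounds}

\begin{lemma}[An unreachable target]\label{lem:target}
Fix $D$ and a finite family of open subcubes of $[0,1]^n$. The function $f_*$ is not an $L^1$ limit of functions each of which is annihilated, on one of these cubes, by a nonzero element of $\mathcal A_D$.
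\end{lemma}

\begin{proof}
Suppose that $f_j\to f_*$ in $L^1$ and $L_jf_j=0$. Normalize the $L_j$ in the finite-dimensional space $\mathcal A_D$. Along a subsequence the cube is fixed and $L_j\to L\ne0$. Then $Lf_*=0$ on that cube, and hence on $\R^n$ by analyticity.

Write $f_*=\prod_iu(x_i)$, where $u'(t)=\frac{\pi}{2n}\sin(\pi t)\,u(t)$. By induction $u^{(b)}=T_bu$, where $T_b$ is a trigonometric polynomial in $\pi t$ of degree exactly $b$. A relation $\sum c_{ab}t^aT_b(t)=0$, evaluated along $t+2\mathbb Z$, gives $\sum_bc_{ab}T_b(t)=0$ for all $a$ and $t$. Hence all $c_{ab}$ vanish. So the functions $t^au^{(b)}$ are linearly independent, and so are their tensor products $\x^a\partial^bf_*$. This forces $L=0$, a contradiction.
\end{proof}

\begin{lemma}[A polynomial gap]\label{lem:gap}
For all $D,r\ge1$ there is a polynomial $f$ with $\|f\|_{C^r([0,1]^n)}\le1$ such that
\[
\|f-F\|_{L^2([0,1]^n)}\ge c(n,r)\,D^{-4n-4r}
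\]
for every $F\in L^2_{\mathrm{loc}}(\R^n)$ annihilated by a nonzero element of $\mathcal A_D$.
\end{lemma}

\begin{proof}
Put $u_0(t)=\sum_{j=0}^Dt^{(2D+1)j}$. An operator $\sum_{a,b\le D}c_{ab}t^a\partial^b$ sends $t^m$ to $\sum_{|l|\le D}p_l(m)t^{m+l}$, where
\[
p_l(m)=\sum_{a-b=l}c_{ab}\,m(m-1)\cdots(m-b+1).
\]
The images of different monomials of $u_0$ have no exponent in common. If the operator kills $u_0$, each $p_l$ therefore has $D+1$ roots, and all $c_{ab}$ vanish. Let $L_1,\dots,L_K$ be a basis of $\mathcal A_D$, so that $K=(D+1)^{2n}$, and let $f_0=\prod_iu_0(x_i)$. Taking tensor products shows that the $L_af_0$ are linearly independent.

Let $w=\prod_i(x_i(1-x_i))^{nD+1}$ on the cube and $w=0$ outside it. Define
\[
\Delta(F)=\det\Bigl(\int F\,L_a^*(w\,L_bf_0)\,d\x\Bigr)_{a,b=1}^K .
\]
The functions $wL_bf_0$ are $C^{nD}$ with compact support, so by mollification they may be used as test functions. If a nonzero $L\in\mathcal A_D$ annihilates $F$, the rows are dependent and $\Delta(F)=0$. On the other hand, $\Delta(f_0)$ is a Gram determinant and is positive.

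Let $E\subset L^2([0,1]^n)$ be the space of polynomials of degree at most $N$ in each variable. For a suitable $N=O_n(D^2)$ it contains $f_0$ and all $L_a^*(wL_bf_0)$. Then $\Delta(F)$ depends only on the orthogonal projection of $F$ onto $E$, and $\Delta$ is a nonzero homogeneous polynomial of degree $K$ on $E$. Let $f_1$ maximize $|\Delta|$ on the unit sphere of $E$. On a great circle through $f_1$, $\Delta$ is a trigonometric polynomial $T$ of degree at most $K$. Bernstein's inequality $\|T'\|_\infty\le K\|T\|_\infty$ excludes zeros at an angle less than $1/K$ from $f_1$. Thus $\Delta(F)=0$ implies $\|f_1-F\|_2\ge\sin(1/K)\ge1/(2K)$.

Finally, the Markov and Nikolskii inequalities \cite[Chapter 4]{devore}, applied in each variable, give $\|f_1\|_{C^r}\le C(n,r)N^{2r+n}\|f_1\|_2$. Take $f=f_1/\|f_1\|_{C^r}$.
\end{proof}

Propositions~\ref{prop:global} and~\ref{prop:local}, together with Lemmas~\ref{lem:target} and~\ref{lem:gap}, prove Theorem~\ref{thm:sparse}(b) and the negative statements of Theorem~\ref{thm:ring}.

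\section{Matching constructions}\label{sec:upper}

\subsection{Lateral mixing supplies biases}
In this subsection $\phi\ge0$ is a continuous non-decreasing spline that is constant near $+\infty$, all $\lambda_i$ are positive, and $\Lambda=\sum_i\lambda_i$. To each pattern we attach a vector $z(\x,t)$, depending on positive shifts $t=(t_a)_{a\in A}$, and a set $V$ of directions:
\begin{center}
\begin{tabular}{llll}
\toprule
Pattern & $A$ & $z(\x,t)$ & $V$\\
\midrule
$k$-sparse, $k\ge1$ & $\{0,\dots,k\}$ & $\bigl(\sigma(\x,t_a)+3^n\sigma(\x,t_0)\bigr)_{a=1}^k$ & $\{v\in\R^k:\sum_av_a=3^{-n}\}$\\
cyclic & $\{0\}$ & $\sigma(\x,t_0)$ & $\{1\}$\\
bidirectional & $\{0\}$ & $\bigl(\sigma(\x,t_0),\partial_t\sigma(\x,t_0)\bigr)$ & $\{1\}\times\R$\\
\bottomrule
\end{tabular}
\end{center}
In the last case we admit only those $t_0$ for which $\phi$ is $C^1$ near $[t_0,t_0+1]$. Let $\mathcal S(\phi,\lambda)\subset C([0,1]^n)$ be the closed linear span of all functions $g(z(\cdot,t))$ with $g$ continuous.

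Our outer splines are translates of
\[
\Phi_R(u)=(R-|u-R|)_+-(u-3R)_+ ,\qquad R>0,
\]
which has four equally spaced knots and satisfies
\begin{equation}\label{eq:outer}
\Phi_R(u)=u_+\ \text{ and }\ \Phi_R(u+3R)=-u_+\quad(|u|\le R),\qquad \Phi_R(u)=0\quad(u\le0).
\end{equation}

\begin{lemma}[Realization]\label{lem:real}
Every element of $\mathcal S(\phi,\lambda)$ is a uniform limit of plain networks with the corresponding pattern. Their outer splines are translates of functions $\Phi_R$. Their inner splines have the degree of $\phi$, and no knots other than $-1$, $0$ and those of $\phi$.
\end{lemma}

\begin{proof}
The set $V$ is an affine hyperplane missing the origin, so the multiples of its elements are dense. On compact sets, sines and cosines with these frequencies are uniform limits of linear combinations of the functions $(v\cdot z+b)_+$ with $v\in V$ and $b\in\R$. By Stone--Weierstrass, so is every continuous function of $z$. We round the coefficients to integer multiples of a small $c>0$ and repeat terms. It then suffices to approximate
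\begin{equation}\label{eq:hinges}
c\sum_{l=1}^N\pm\bigl(v^l\cdot z(\x,t^l)+b_l\bigr)_+,\qquad v^l\in V.
\end{equation}

For small $\eta>0$, choose pairwise distinct positive integers $q_{l,a}$ such that $\eta q_{l,a}\to t^l_a$ as $\eta\to0$. Let $d=2+\max q_{l,a}$, and write $\sigma_q=\sigma(\cdot,\eta q)$ and $u_q=\sigma_q+\sum_j\omega_{qj}\sigma_j$. The channel $q=q_{l,0}$ receives the following weights:
\begin{itemize}
\item in the sparse case, $v^l_a$ on $q_{l,a}$ for $a=1,\dots,k$;
\item in the cyclic case, $0$ on $q+1$;
\item in the bidirectional case, $\pm v^l_2/(2\eta)$ on $q\pm1$.
\end{itemize}
Then $u_{q_{l,0}}\to v^l\cdot z(\cdot,t^l)$ uniformly as $\eta\to0$, and we fix a small $\eta$. The weights of each such channel have the same sum $\mu$, namely $3^{-n}$ or $0$. Every other channel receives the weight $\mu$ on $q+1\bmod d$.

Take $R$ larger than all $|u_{q_{l,0}}+b_l|$. Set $\beta_{q_{l,0}}=b_l$ for a positive term of \eqref{eq:hinges}, and $\beta_{q_{l,0}}=b_l+3R$ for a negative term. For the other channels set $\beta_q=-\max u_q$. By \eqref{eq:outer}, the sum $c\sum_q\Phi_R(u_q+\beta_q)$ approximates \eqref{eq:hinges}.

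It remains to create the biases $\beta_q$. Replace $\phi$ by $\phi+M$ on $[0,\infty)$, by $0$ on $(-\infty,-1]$, and by the linear interpolant in between. With $\alpha=1$ we now have $s_q=M\Lambda+\sigma_q+q$. In channel $q$, increase one mixing weight by
\[
\frac{1}{M\Lambda}\Bigl(\beta_q-q-\sum_j\omega_{qj}\,j\Bigr).
\]
The argument of the outer spline becomes $(1+\mu)M\Lambda+u_q+\beta_q+O(1/M)$, uniformly on the cube. Take $\Phi(u)=\Phi_R(u-(1+\mu)M\Lambda)$ and let $M\to\infty$. Dividing the inner spline by its maximum, and multiplying $\lambda$ by the same number, makes each network plain without changing its output.
\end{proof}

\subsection{Cyclic mixing on a uniform grid}

\begin{proof}[Proof of Theorem~\ref{thm:ring} for $n\le2$]
Cyclic mixing is a special case of bidirectional mixing, so we treat only the former. Let $\phi(u)=u+(u-2)_+$ on $[0,3]$, extended by constants. In Lemma~\ref{lem:real} the inner knots then lie in $\{-1,0,1,2,3\}$. The outer spline needs six equally spaced knots if, as in \cite{hagg}, it is extrapolated from its end segments. For $n=1$ the function $\sigma(\cdot,2)$ is injective, and the claim follows.

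For $n=2$, take $\lambda=(1-\epsilon,\epsilon)$. Let $\mathcal S$ be the set of continuous functions whose distance from $\mathcal S(\phi,\lambda)$ tends to $0$ as $\epsilon\downarrow0$. This is a closed subspace, and we show that it is all of $C([0,1]^2)$. With $\psi(u)=u+u_+$ and $\theta\in[0,1]$, put
\[
Y_\theta=\theta+\psi^{-1}\bigl((1-\epsilon)\psi(x_1-\theta)+\epsilon\psi(x_2-\theta)\bigr).
\]
This is a continuous function of $\sigma(\x,2-\theta)$, and $|Y_\theta-x_1|\le2\epsilon$. In particular $\mathcal S$ contains every continuous function of $x_1$. We have $Y_0=x_1+\epsilon(x_2-x_1)$, and for $|x_1-\theta|>2\epsilon$ a direct computation gives
\[
Y_\theta-Y_0=\epsilon K_\theta(\x),\qquad
K_\theta(\x)=\begin{cases}(x_2-\theta)_+,&x_1\le\theta,\\[1mm] \tfrac12(\theta-x_2)_+,&x_1>\theta.\end{cases}
\]
Let $\gamma$ be continuous and zero near $\theta$, and let $\Gamma'=\gamma$. Then $(\Gamma(Y_\theta)-\Gamma(Y_0))/\epsilon$ converges uniformly to $\gamma(x_1)K_\theta(\x)$, so this function lies in $\mathcal S$.

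Now let $f$ be smooth, with $f(x_1,x_2)=f(x_1,x_1)$ near the diagonal. Taylor's formula reads
\[
f(\x)=f(x_1,x_1)+\int_0^1\bigl(1+\one_{x_1>\theta}\bigr)\,\partial_2^2f(x_1,\theta)\,K_\theta(\x)\,d\theta .
\]
The integrand is jointly continuous and lies in $\mathcal S$ for each $\theta$, so $f\in\mathcal S$. Such functions are dense. Indeed, a polynomial $p$ is approximated by $p(x_1,x_1)+\chi(x_2-x_1)\bigl(p(\x)-p(x_1,x_1)\bigr)$, where $0\le\chi\le1$ is smooth, vanishes near $0$, and equals $1$ outside a small interval around $0$.
\end{proof}

\subsection{Probing the order of the coordinates}\label{sec:probe}
Two positive cases remain: \textbf{(S)} $k$-sparse mixing with $n\le2k+1$, and \textbf{(B)} bidirectional mixing with $n=3$ and $\nu\ge2$. The idea in case (S) is to let the $k+1$ shifts locate the first, third, fifth, \dots\ largest coordinates. The $k$ entries of $z$ then determine the coordinates in between. Ties are handled by induction on the number of distinct coordinates, with one piece of the inner spline for each step.

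Fix $\lambda_i=3^{i-1}$. For $0<\delta\le1$ and real $y$, put
\[
\kappa_\delta(u)=\one_{u\ge0}+\one_{u\ge\delta},\qquad
C_\delta(\x,y)=\sum_i\lambda_i\kappa_\delta(x_i-y),\qquad
m(\x,y)=\sum_i\lambda_i\psi(x_i-y),
\]
where now $\psi(u)=u_+$ in case (S) and $\psi(u)=(u+1)^2$ in case (B). The ternary digits of the \emph{code} $C_\delta(\x,y)\in\{0,\dots,3^n-1\}$ record which coordinates lie below, in, or above $[y,y+\delta)$. For $\theta\in[-1,1]^A$, define
\[
\mathbf m(\x,\theta)=\begin{cases}
\bigl(m(\x,\theta_a)+3^nm(\x,\theta_0)\bigr)_{a=1}^k&\text{in case (S)},\\[1mm]
\bigl(m(\x,\theta_0),-\partial_ym(\x,\theta_0)\bigr)&\text{in case (B)}.
\end{cases}
\]
Let $B=(B_1,\dots,B_r)$ be an ordered partition of $\{1,\dots,n\}$ into nonempty groups. We write $Z_B$ for the set of $\x\in[0,1]^n$ whose coordinates in $B_j$ have a common value $y_j$, with $y_1>\dots>y_r$.

\begin{lemma}[Selecting groups]\label{lem:select}
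In both cases, for every $B$ there are indices $j_a\in\{1,\dots,r\}$, $a\in A$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item of any two consecutive indices in $\{1,\dots,r\}$, at least one is among the $j_a$;
\item the map $\iota(\x)=(\theta,\mathbf m(\x,\theta))$, where $\theta_a=y_{j_a}$, is injective on the closure $\overline{Z_B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (S), take $j_a=\min(2a+1,r)$. Since $r\le2k+1$, this selects $r$ and all odd indices, which gives (i). As $m(\x,y_1)=0$, the value $\iota(\x)$ determines $m(\x,y_{j_a})$ for all $a$. For even $j<r$ we therefore know
\[
m(\x,y_{j+1})=\sum_{l\le j}\Bigl(\sum_{i\in B_l}\lambda_i\Bigr)(y_l-y_{j+1}).
\]
These equations determine $y_2,y_4,\dots$ in turn.

In case (B), take $j_0=\min(2,r)$, so that (i) holds. The value $\iota(\x)$ determines $y_{j_0}$, $\sum_i\lambda_ix_i$ and $\sum_i\lambda_ix_i^2$. For $r\le2$ the first two suffice. For $r=3$ we obtain the weighted mean and variance of the pair $(y_1,y_3)$, which determine it because $y_1\ge y_3$.
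\end{proof}

A \emph{probe of scale $\delta$} is a function
\begin{equation}\label{eq:probe}
F(\x)=\int_{[-1,1]^A}H\Bigl(\theta,\ \bigl(C_\delta(\x,\theta_a)\bigr)_{a\in A},\ \mathbf m(\x,\theta)\Bigr)\,d\theta,
\end{equation}
where $H$ is continuous for each value of the codes. Probes are continuous. Indeed, the integrand is bounded, and at any given $\x$ it is continuous for almost every $\theta$.

\begin{lemma}[Approximation by $n$ probes]\label{lem:probes}
For every $f\in C([0,1]^n)$ and $\varepsilon>0$ there are probes $F_1,\dots,F_n$, of some scales $\delta_1,\dots,\delta_n$, such that $\|f-\sum_rF_r\|_\infty<\varepsilon$.
\end{lemma}

\begin{proof}
Let $X_r$ be the compact set of points with at most $r$ distinct coordinates, so that $X_0=\emptyset$ and $X_n=[0,1]^n$. It suffices to prove the following step: if $g$ is continuous and $|g|<\varepsilon$ on $X_{r-1}$, then $|g-F|<\varepsilon$ on $X_r$ for some probe $F$.

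Choose $0<\varepsilon'<\varepsilon$ with $|g|<\varepsilon'$ on $X_{r-1}$, and put $g_1=\operatorname{sgn}(g)(|g|-\varepsilon')_+$. Then $|g-g_1|\le\varepsilon'$, and $g_1$ vanishes near $X_{r-1}$. The set $X_r\setminus X_{r-1}$ is the disjoint union of the finitely many $Z_B$ with $r$ groups, and a sum of probes of equal scale is a probe. It is therefore enough to find, for each such $B$, probes $F^\delta$ of scale $\delta$ that vanish on $X_r\setminus Z_B$ and converge to $g_1$ uniformly on $Z_B$ as $\delta\to0$.

By Lemma~\ref{lem:select}(ii) and Tietze's theorem, there is a continuous $\tilde g$ with $\tilde g\circ\iota=g_1$ on $\overline{Z_B}$. Let $E_a$ be the condition that $\kappa_\delta(x_i-\theta_a)$ equals $2$ on the groups before $B_{j_a}$, equals $1$ on $B_{j_a}$, and equals $0$ on the later groups. This prescribes one value of the code, so
\[
F^\delta(\x)=\delta^{-|A|}\int_{[-1,1]^A}\tilde g\bigl(\theta,\mathbf m(\x,\theta)\bigr)\prod_{a\in A}\one_{E_a}\,d\theta
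\]
is a probe. If all $E_a$ hold, then by Lemma~\ref{lem:select}(i) every coordinate in $B_j$ exceeds every coordinate in $B_{j+1}$, for each $j<r$. A point of $X_r$ with this property lies in $Z_B$. Hence $F^\delta$ vanishes on $X_r\setminus Z_B$.

Let $\x\in Z_B$. The $\theta$ satisfying all $E_a$ lie in the box $\prod_a(y_{j_a}-\delta,y_{j_a}]$. On this box $\tilde g(\theta,\mathbf m(\x,\theta))=g_1(\x)+o(1)$, uniformly in $\x$. If all gaps $y_j-y_{j+1}$ are at least $\delta$, these $\theta$ fill the box, and $F^\delta(\x)=g_1(\x)+o(1)$. Otherwise $\x$ is within $\delta$ of $X_{r-1}$ in the maximum norm. For small $\delta$ we then have $g_1(\x)=0$ and $F^\delta(\x)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a) and of the positive case $n=3$ of Theorem~\ref{thm:ring}]
Take the probes of Lemma~\ref{lem:probes}, and let $0<\rho<\min_r\delta_r$. Obtain $\kappa_\delta^\rho$ from $\kappa_\delta$ by replacing each jump with a monotone ramp on the interval of length $\rho$ to its left. The ramps are linear in case (S). In case (B) each consists of two quadratic pieces, chosen so that $\kappa^\rho_\delta$ is $C^1$. With $\epsilon=9^{-n-1}$, set
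\[
\phi(4r+u)=3r+\kappa^\rho_{\delta_r}(u)+\epsilon\psi(u),\qquad -1\le u\le2,\quad r=1,\dots,n.
\]
Interpolate linearly between these intervals and extend by constants. The result is a continuous non-decreasing spline with $6n$ knots in case (S) and $24$ knots in case (B).

Fix $r$, and put $t_a=4r-\theta_a$ for $\theta\in(-1,1)^A$. If no $x_i-\theta_a$ lies on a ramp, then
\[
z(\x,t)=\epsilon\,\mathbf m(\x,\theta)+\begin{cases}
\bigl(3r\Lambda(1+3^n)+C_{\delta_r}(\x,\theta_a)+3^nC_{\delta_r}(\x,\theta_0)\bigr)_{a=1}^k&\text{in case (S)},\\[1mm]
\bigl(3r\Lambda+C_{\delta_r}(\x,\theta_0),\ 0\bigr)&\text{in case (B)}.
\end{cases}
\]
The entries of $\epsilon\mathbf m$ lie in $[0,\frac12]$, because $(1+3^n)\Lambda<9^n/2$ and $0\le\psi,\psi'\le9$ on $[-1,2]$. Thus the fractional parts of $z$ give $\mathbf m$, and the integer parts give all the codes. In case (S) this uses $k\ge1$. The right-hand side is therefore a continuous injective function of the codes and $\mathbf m$, on a compact set. By Tietze's theorem, the integrand of $F_r$ in \eqref{eq:probe} equals $g_r(\theta,z(\x,t))$ off the ramps, for a bounded continuous $g_r$ independent of $\rho$.

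For each $\x$, the excluded $\theta$ have measure $O(\rho)$, uniformly in $\x$. Consequently
\[
\int_{(-1,1)^A}g_r\bigl(\theta,z(\x,t)\bigr)\,d\theta=F_r(\x)+O(\rho).
\]
For fixed $\rho$ the integrand is uniformly continuous in $(\x,\theta)$. The integral is thus a uniform limit of Riemann sums and belongs to $\mathcal S(\phi,\lambda)$. We sum over $r$, take $\rho$ small, and apply Lemma~\ref{lem:real}, which adds two knots.
\end{proof}

\begin{remark}[Uniform knots and input offsets]\label{rem:uniform}
Suppose the block is preceded by offsets $x_i\mapsto x_i+o_i$, as a normalization layer permits. Theorem~\ref{thm:sparse}(b) is unaffected, because $\mathcal A_D$ is translation invariant. The dimension $n=2k+1$ is then attained with $O(n^2)$ equally spaced knots, as follows.

Take $\lambda_i=1$, $o_i=4(k+1)i$ and $t_a=4a+2-\theta_a$ with $\theta_a\in[0,1]$. The arguments of $\phi$ for different pairs $(i,a)$ lie in the disjoint intervals $o_i+4a+[1,3]$. Making $\phi$ constant, linear or a hinge on each of them, with integer knots, we can arrange
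\[
z_a=x_{2a-1}+(x_{2a}-\theta_a)_++3^n(x_n-\theta_0)_++\text{const}.
\]
For $\xi>0$, the functions $e^{\xi(y-\theta)_+}=1+e^{-\xi\theta}(e^{\xi y}-e^{\xi\theta})_+$, $\theta\in[0,1]$, span a dense subspace of $C([0,1])$. For positive $\xi_a$, the closed span of the functions $e^{\sum_a\xi_az_a}$ therefore contains $e^{\sum_a\xi_ax_{2a-1}}$ times any continuous function of the other coordinates. Stone--Weierstrass and the proof of Lemma~\ref{lem:real} complete the argument.
\end{remark}

\subsection{A second block removes the thresholds}

\begin{prop}[Two blocks]\label{prop:two}
For every $n$, scalar multiples of two-block networks with summed output, $\alpha=1$, and continuous piecewise-linear splines of $4n+4$ knots are dense in $C([0,1]^n)$. No mixing, residuals or normalization are needed.
\end{prop}

\begin{proof}
By Kolmogorov's theorem in Lorentz's form \cite[Chapter 11]{lorentz}, every continuous $f$ equals $\sum_{j=1}^Jg_j(\xi_j)$. Here $J=2n+1$, $\xi_j=\sum_i\lambda_i\psi_j(x_i)$, the $\lambda_i$ are positive, and $g_j,\psi_j$ are continuous. Rescale so that $\sum_i\lambda_i<1$. Up to an arbitrarily small error, we may assume that each $\psi_j$ is a linear combination of hinges $(y-\theta)_+$ with rational $\theta\in[0,1)$, and that $f=c\sum_l\pm(\xi_{j(l)}+b_l)_+$.

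Let the first inner spline start at $0$, rise linearly by $1/(J+1)$ on each $[4j,4j+1]$ for $j=0,\dots,J$, and be constant elsewhere. Then $0\le\sigma<1$, and
\[
\sigma(\x,4j-\theta)=\text{const}+\frac1{J+1}\sum_i\lambda_i(x_i-\theta)_+\qquad(0\le\theta\le1).
\]
Take $\eta=1/N$, where $N$ is a large multiple of all denominators. Use the width $d=(4J+3)N+1$ and the identity as outer spline. The outputs are $\sigma_p+p$, where $\sigma_p=\sigma(\cdot,p/N)$. The channels with $p/N\in[4j+1,4j+3]$ form \emph{run $j$}. For them, $\sigma_p$ is a positive constant.

The second block has width $d$, shift $-1$, inner spline $\min(u_+/d,1)$, weights $d\mu_p$, and outer spline $\Phi_R$ with $R>\max|\xi_{j(l)}+b_l|$. Its pre-activations are
\[
S_q=q+\sum_{p\ge q}\mu_p(\sigma_p+p-q).
\]
For $j=1,\dots,J$, choose the weights with $p/N\in(4j-1,4j]$ so that their contribution $\sum\mu_p\sigma_p$ is $\xi_j-\xi_{j+1}$ up to a constant, where $\xi_{J+1}=0$. Set the other weights outside the runs to zero. Then $S_q=\xi_j+\text{const}$ for every $q$ in run $j-1$.

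Choose the weights in the runs in decreasing order of the index. Such a weight $\mu_q$ does not affect $S_{q'}$ for $q'>q$, and it enters $S_{q'}$ with a positive constant coefficient for $q'\le q$. Hence we can prescribe the constant in each $S_q$ belonging to a run. By \eqref{eq:outer}, the channel then outputs a desired term $\pm(\xi_j+b)_+$, or zero. Give the lowest channel of each run a weight so negative that it and all channels between it and the next lower run, or the lower end of the block, output zero. For large $N$ the runs have room for all terms of $f$.
\end{proof}

\section{Limitations and future work}
The lower bounds hold for every knot placement. The constructions of Section~\ref{sec:probe}, however, use nonuniform knots, whereas \cite{hagg} implements uniform grids. On uniform grids we have matched the lower bounds for piecewise-linear cyclic and bidirectional blocks, and for sparse blocks with input offsets. We do not know whether uniform grids attain $n=2k+1$ without offsets, or whether bidirectional blocks with uniform PCHIP splines attain $n=3$.

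The constructions use very large parameters and give no useful bound on the width, so they say nothing about training. The exponent $C$ in Theorem~\ref{thm:sparse}(b) has not been optimized, and its best value remains open.

\section{Conclusion}
With a bounded number of free knots, lateral mixing determines the dimensions in which one Sprecher block is universal. Without mixing, the block already fails in two variables. Cyclic mixing reaches two variables, bidirectional mixing reaches two or three according to the spline degree, and $k$ freely chosen neighbors reach exactly $2k+1$. Beyond these dimensions no width is enough, while a second block restores universality.

\begin{thebibliography}{99}
\bibitem{bernstein} I.~N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. \emph{Funct. Anal. Appl.} 6 (1972), 273--285.
\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
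\bibitem{hagg} C. H\"agg, K. Kohn, G.~L. Marchetti and B. Shapiro. Sprecher Networks: A parameter-efficient Kolmogorov-Arnold architecture. arXiv:2512.19367, 2025.
\bibitem{ismailov} V.~E. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov--Arnold networks. arXiv:2604.23765, 2026.
\bibitem{kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.
\bibitem{linpinkus} V.~Ya. Lin and A. Pinkus. Fundamentality of ridge functions. \emph{J. Approx. Theory} 75 (1993), 295--311.
\bibitem{lipshitz} L. Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{J. Algebra} 113 (1988), 373--378.
\bibitem{lim} Y. Liu, S. Jiao and L.-H. Lim. LU decomposition and Toeplitz decomposition of a neural network. arXiv:2211.13935, 2022.
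\bibitem{liu} Z. Liu et al. KAN: Kolmogorov--Arnold Networks. arXiv:2404.19756, 2024.
\bibitem{lorentz} G.~G. Lorentz. \emph{Approximation of Functions}. Holt, Rinehart and Winston, 1966.
\bibitem{ostrowski} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8 (1920), 241--298.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8 (1999), 143--195.
\bibitem{sprecher} D.~A. Sprecher. On the structure of continuous functions of several variables. \emph{Trans. Amer. Math. Soc.} 115 (1965), 340--355.
\bibitem{vitushkin} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22:1 (1967), 77--125.
\bibitem{zeilberger} D. Zeilberger. A holonomic systems approach to special functions identities. \emph{J. Comput. Appl. Math.} 32 (1990), 321--368.
\bibitem{zhao} L. Zhao, S. Liao, Y. Wang, Z. Li, J. Tang, V. Pan and B. Yuan. Theoretical properties for neural networks with weight matrices of low displacement rank. arXiv:1703.00144, 2017.
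\end{thebibliography}

\end{document}
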